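# Iterated Tangent-Centered Sinkhorn Steps: First-Order Wasserstein Flows and an Exact Waiting Time in Vacuum

Claude

*Autonomous unpublished manuscript*

## Abstract

The tangent-centered Sinkhorn discrepancy approaches a transport cost at low temperature, yet at every positive temperature it only allows an adversary to reweight the nominal law. We determine what repeated reweighting produces when each worst-case law becomes the next nominal law. For diffusive energies on the torus and densities bounded above and away from zero, the iterates converge to the Wasserstein gradient flow however the step $\tau$ and the temperature $\gamma$ vanish. For smooth solutions the $L^2$ error is $O(\tau+\gamma)$.

Near vacuum a different limit appears. For the Fokker–Planck energy and $\tau\le\gamma$, a region of initial density $\varepsilon$ acts as a reflecting wall until the time
$$t_*=\lim\frac{\tau\log\log(1/\varepsilon)}{\log(1+\tau/\gamma)},$$
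after which the wall disappears completely. The usual flow is therefore recovered if and only if $\gamma\log\log(1/\varepsilon)\to0$. The main tool is an entropy inequality between two self-plans that requires no lower bound on the density.

## 1 Introduction

Entropic transport from a law $p$ is generally cheapest toward a blurred copy of $p$. Guo (2026) removes this bias on finite supports by subtracting the tangent plane at $p$. The resulting discrepancy $D_\gamma^{\rm TC}(q\Vert p)$ converges to the transport cost as $\gamma\downarrow0$. It also dominates $\gamma\,\mathrm{KL}(q\Vert p)$, so it is infinite whenever $q$ charges a $p$-null set.

These two properties compete when the construction is iterated:
$$p_{k+1}\in\operatorname*{arg\,min}_q\Big\{\mathcal F(q)+\frac1\tau D_\gamma^{\rm TC}(q\Vert p_k)\Big\}.\tag{1}$$
If $-\mathcal F$ is a regularized expected loss, (1) is the penalized adversary of distributionally robust optimization, recentered after each move. With half the squared Wasserstein distance in place of $D_\gamma^{\rm TC}$, it is the JKO scheme of Jordan, Kinderlehrer and Otto (1998).

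Entropy already shows the conflict. Its Wasserstein flow is the heat equation, which fills empty space instantly, whereas (1) can never enlarge a support. This suggests the following question.

> Does iterated tangent-centered reweighting reproduce transport, and how much nominal mass must a region have before the iterates can enter it?

We show that transport is reproduced to first order, and that the threshold for entering a region is doubly exponential. Take $\tau=\gamma$. An initial density $\exp(-\gamma^{-100})$ causes no delay in the limit. An initial density $\exp(-2^{1/\gamma})$ closes the region for exactly one unit of time.

**Contributions.**

1. We prove that (1) obeys a maximum principle and converges to the Wasserstein flow with no relation between $\tau$ and $\gamma$. For smooth positive solutions the error is $O(\tau+\gamma)$ in $L^2$. Displacement convexity is not assumed.
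2. We identify the limit of (1) from nearly vanishing data, including the exact waiting time and the evolution on both sides of it. This gives a necessary and sufficient condition for convergence to the Fokker–Planck flow.
3. We prove that each step decreases the reverse relative entropy to equilibrium by an explicit multiple of a conditional divergence between self-plans.

We work with densities on the torus, and the vacuum results concern linear diffusion with $\tau\le\gamma$. Spatial discretization is not analyzed.

**Closest work.** The discrepancy and its plan-KL form are taken from Guo (2026), who traces the latter to Amari, Karakida and Oizumi (2018). Peyré (2015) introduced JKO steps with the raw entropic cost, and Carlier et al. (2017) proved convergence when $\gamma|\log\gamma|=O(\tau^2)$. Baradat, Hraivoronska and Santambrogio (2025) showed that $\gamma/\tau\to\alpha$ adds $\frac\alpha2\Delta p$ to the limit equation. The raw scheme therefore needs $\gamma=o(\tau)$. Baradat and Cherf (2026) bound its $W_2$ error by $C(\sqrt\tau+\sqrt{\gamma/\tau})$ under geodesic semiconvexity assumptions. Their estimate allows less regular data than our rate.

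Hardion and Lavenant (2025) use the symmetric Sinkhorn divergence of Feydy et al. (2019) in a JKO step, for potential energies at fixed temperature. That correction involves the self-potential of the unknown law, as in the barycenters of Janati, Cuturi and Gramfort (2020). Tangent centering uses the self-potential of the known law, and this is the source of both the maximum principle and the waiting time. Agarwal et al. (2025) show that the self-plan of a fixed regular density approximates a Langevin step. Here the density changes with $k$, need not be continuous, and may be doubly exponentially small.

## 2 The iterated step

### 2.1 Setup and the self-plan

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, let $0<\tau,\gamma\le1$, and put $\theta=\tau/\gamma$. Write $g_s$ for the density of $\mathcal N(0,sI)$ on $\mathbb R^d$. For periodic $f$ let $Kf=g_\gamma*f$, and let $\kappa(x,y)$ be the kernel of $K$ on $\mathbb T$. We use the ground cost $-\gamma\log\kappa$, the usual periodization of $|x-y|^2/2$.

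A probability density is *interior* if it is bounded above and away from zero. For interior $p$, the Schrödinger system has a solution that is unique up to scaling (Nutz, 2021, Theorem 4.2). By symmetry, the self-plan and its Markov operator are
$$\Pi^{p,p}(x,y)=a(x)\kappa(x,y)a(y),\qquad b=Ka,\qquad ab=p,\qquad Sf=K(af)/b.$$
The self-potential is $\gamma\log a$. Subtracting the value and tangent at $p$ from the entropic cost gives
$$D_\gamma^{\rm TC}(q\Vert p)=\gamma\min\{\mathrm{KL}(\pi\Vert\Pi^{p,p}):\pi_X=p,\ \pi_Y=q\}.$$

We consider the energies and first variations
$$\mathcal F(p)=\int U(p)+\int Vp+\frac12\int p\,(\Psi*p),\qquad \xi[p]=U'(p)+V+\Psi*p.$$
Here $V$ and $\Psi$ are smooth and $\Psi$ is even. The function $U$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with $U''>0$ and $U'((0,\infty))=\mathbb R$.

### 2.2 Optimality and a maximum principle

For bounded $\xi$, define
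$$\tilde\xi=-\theta^{-1}\log Se^{-\theta\xi},\qquad \hat\xi=\theta^{-1}\log Se^{\theta\tilde\xi}.$$
Put $D_k=D_\gamma^{\rm TC}(p_{k+1}\Vert p_k)$ and $E_0=\mathcal F(p_0)-\inf\mathcal F$.

**Proposition 2.1 (Structure of a step).** *If $p=p_k$ is interior, then (1) has a minimizer, and every minimizer $q$ is interior. With $\xi=\xi[q]$, the optimal plan and its marginal satisfy*
$$\pi=e^{\theta(\tilde\xi(x)-\xi(y))}\,\Pi^{p,p},\qquad q=p\,e^{\theta(\hat\xi-\xi)}.\tag{2}$$
*Along the iteration,*
$$\sum_kD_k\le\tau E_0,\qquad W_1(p_j,p_k)\le\sqrt{2dE_0|k-j|\tau},\tag{3}$$
$$\|\xi[p_k]\|_\infty\le\|\xi[p_0]\|_\infty+\|\nabla\Psi\|_\infty\sqrt{2dE_0k\tau}.\tag{4}$$
*If $\Psi=0$, then $\sup\xi[p_k]$ is nonincreasing and $\inf\xi[p_k]$ is nondecreasing.*

For linear diffusion with $\Psi=0$, the proof solves (2) by an iteration with contraction factor $\tau/(\tau+\gamma)$. Once $a$ is known, each pass uses two Gaussian convolutions. Thus $\tau\le\gamma$, where the raw scheme is inconsistent, is a regime in which every pass halves the error.

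## 3 Recovery of the Wasserstein flow

The target equation is
$$\partial_tp=\operatorname{div}(p\nabla\xi[p]).\tag{5}$$
Let $A$ be $\mathbb T$ or a connected Lipschitz domain in $\mathbb T$. A *no-flux solution in $A$* on $[0,T]$ is a weakly continuous curve of densities with the following properties:

- it vanishes off $A$ and is bounded above and away from zero on $[0,T]\times A$;
- $\xi[p]\in L^2(0,T;H^1(A))$;
- $\partial_tp=\operatorname{div}(\mathbf 1_Ap\nabla\xi[p])$ in distributions on $(0,T)\times\mathbb T$.

Such a solution is determined by its initial value (Appendix C.1).

Given $\tau_n,\gamma_n\to0$, set $p^n(t)=p_k$ for $k\tau_n\le t<(k+1)\tau_n$. Convergence of curves means convergence in $W_1$, uniformly on bounded time intervals. By (3) and the Arzelà–Ascoli theorem, subsequential limits exist and are continuous whenever $E_0$ stays bounded.

**Theorem 3.1 (First-order recovery).** *Let $p_0$ be interior and $T<\infty$.*

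*(a) For arbitrary $\tau_n,\gamma_n\to0$, the curves $p^n$ converge to the solution $\bar p$ of (5) in $\mathbb T$ starting from $p_0$. They also converge in $L^2((0,T)\times\mathbb T)$.*

*(b) If $\bar p$ is smooth on $[0,T]\times\mathbb T$, there is a constant $C$ such that, for all $\tau,\gamma\in(0,1]$,*
$$\max_{k\tau\le T}\|p_k-\bar p(k\tau)\|_{L^2}\le C(\tau+\gamma).$$

The proof of (b) follows the relative-energy method of Dafermos (1979). It uses no derivative of $p_k$ or of its self-potential. This matters because, by (2), a discontinuity of $p_0$ survives every finite number of steps.

## 4 An exact waiting time in vacuum

In this section $\mu=e^{-V}$ is a probability density, $U(s)=s\log s-s$, and $\Psi=0$. Then $\mathcal F(p)=\mathrm{KL}(p\Vert\mu)-1$, $\xi[p]=\log(p/\mu)$, and (5) becomes
$$\partial_tp=\Delta p+\operatorname{div}(p\nabla V).\tag{6}$$
The delay is governed by the relative entropy in the opposite orientation, $\mathrm{KL}(\mu\Vert p)$.

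**Theorem 4.1 (Waiting time).** *Let $\tau_n\le\gamma_n\to0$. Start (1) from interior densities $p_0^n\le M\mu$ that converge weakly to $p_0$. Suppose that the limit*
$$t_*=\lim_n\frac{\tau_n\log\big(1+\mathrm{KL}(\mu\Vert p_0^n)\big)}{\log(1+\tau_n/\gamma_n)}$$
*exists in $[0,\infty]$.*

*(a) Every subsequential limit of $p^n$ solves (6) on $(t_*,\infty)\times\mathbb T$. If $t_*=0$, the whole sequence converges to the solution of (6) starting from $p_0$.*

*(b) Suppose that $p_0^n=(1-\varepsilon_n)p_0+\varepsilon_n\mu$ with $\varepsilon_n\to0$, and that $\{p_0=0\}$ has positive measure. Then*
$$t_*=\lim_n\frac{\tau_n\log\log(1/\varepsilon_n)}{\log(1+\tau_n/\gamma_n)},$$
*and every subsequential limit vanishes on $\{p_0=0\}$ for $t\le t_*$. Consequently, $p^n$ converges to the solution of (6) if and only if $\gamma_n\log\log(1/\varepsilon_n)\to0$.*

*(c) In the setting of (b), suppose that $A=\{p_0>0\}$ is a connected Lipschitz domain and $\inf_Ap_0>0$. Then the whole sequence converges. Up to time $t_*$, its limit is the no-flux solution in $A$. Afterwards it is the solution of (6) in $\mathbb T$ starting from the state reached at $t_*$.*

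The lower bound on the delay is elementary: by (2), one step reduces $\log(M\mu/p)$ by at most a factor $1+\theta$. The substance of the theorem is that this rate is attained and that no further delay follows. Both facts come from the next inequality.

**Theorem 4.2 (Reverse entropy production).** *For interior $p$, let*
$$N(p)=\int\mu(x)\,\mathrm{KL}\big(\Pi^{\mu,\mu}(\cdot\mid x)\,\big\Vert\,\Pi^{p,p}(\cdot\mid x)\big)\,dx.$$
*If $\tau\le\gamma$, the step $q$ from $p$ satisfies*
$$\mathrm{KL}(\mu\Vert q)\le\mathrm{KL}(\mu\Vert p)-\frac{\tau}{\tau+\gamma}\,N(p).\tag{7}$$

The ordinary dissipation in (3) is weighted by $p$, so it gives no information in vacuum. In contrast, $N(p)$ is weighted by $\mu$ and controls the increments of $\log(p/\mu)$ at scale $\sqrt\gamma$ over the whole torus.

Tracking the integral of $\log p$ is an idea of Nash (1958). One step in the proof of (7) is a positive-definite instance of the maximum-diversity theorem of Leinster and Meckes (2016), which we prove directly.

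## 5 A linearized comparison

Take $V=0$ in (6) and linearize one step at the uniform density. The table gives the multiplier of a Fourier mode with Laplace eigenvalue $\lambda$, and its decay rate up to $O((\tau+\gamma)^2)$. The exact rate is $\lambda$.

| Step | Multiplier | Decay rate |
|---|---|---|
| Unregularized | $\dfrac1{1+\tau\lambda}$ | $\lambda-\frac12\tau\lambda^2$ |
| Raw entropic | $\dfrac{e^{-\gamma\lambda/2}}{1+\theta(1-e^{-\gamma\lambda})}$ | $\lambda+\frac{\gamma}{2\tau}\lambda-\frac12(\tau+\gamma)\lambda^2$ |
| Tangent-centered | $\dfrac1{1+\theta(1-e^{-\gamma\lambda})}$ | $\lambda-\frac12(\tau+\gamma)\lambda^2$ |

At the linearized level, the order in Theorem 3.1(b) is attained, and the two errors have the same sign. As $\lambda\to\infty$, the tangent-centered multiplier tends to $(1+\theta)^{-1}$, the factor that sets the waiting time. These calculations are not used in the proofs.

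## 6 Limitations and conclusion

Repeated tangent-centered reweighting reproduces Wasserstein flows without the extra diffusion of raw entropic steps. Its inability to enlarge supports affects the Fokker–Planck limit only at doubly exponentially small densities, where it produces a reflecting wall with an explicit lifetime.

The proofs need diffusion, so purely linear losses are not covered. The rate assumes a smooth solution and exact inner solves. We have not treated vacuum for nonlinear diffusion or for $\tau>\gamma$.

## References

- M. Agarwal, Z. Harchaoui, G. Mulcahy, S. Pal. Langevin diffusion approximation to same marginal Schrödinger bridge. arXiv:2505.07647, 2025.
- S. Amari, R. Karakida, M. Oizumi. Information geometry connecting Wasserstein distance and Kullback–Leibler divergence via the entropy-relaxed transportation problem. *Information Geometry* 1, 2018.
- W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 1993.
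- A. Baradat, S. Cherf. A convergence rate for the entropic JKO scheme. arXiv:2604.08283, 2026.
- A. Baradat, A. Hraivoronska, F. Santambrogio. Using Sinkhorn in the JKO scheme adds linear diffusion. arXiv:2502.12666, 2025.
- F. Bolley, C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse* 14, 2005.
- J. Bourgain, H. Brezis, P. Mironescu. Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*, 2001.
- G. Carlier, V. Duval, G. Peyré, B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. *SIAM J. Math. Anal.* 49, 2017.
- C. Dafermos. The second law of thermodynamics and stability. *Arch. Ration. Mech. Anal.* 70, 1979.
- J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.
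- J. Guo. Forward tangent-centered Sinkhorn DRO: exact nominal recovery from optimal transport to KL. arXiv:2610.30144, 2026.
- M. Hardion, H. Lavenant. Gradient flows of potential energies in the geometry of Sinkhorn divergences. arXiv:2511.14278, 2025.
- H. Janati, M. Cuturi, A. Gramfort. Debiased Sinkhorn barycenters. *ICML*, 2020.
- R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29, 1998.
- T. Leinster, M. Meckes. Maximizing diversity in biology and beyond. *Entropy* 18, 2016.
- J. Maas. Gradient flows of the entropy for finite Markov chains. *J. Funct. Anal.* 261, 2011.
- J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80, 1958.
- M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, 2021.
- G. Peyré. Entropic approximation of Wasserstein gradient flows. *SIAM J. Imaging Sci.* 8, 2015.

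## Appendix A. Preliminaries on self-plans

Constants $c,C>0$ may change between lines but never depend on $\tau,\gamma,k,n$. Unmarked norms, inner products and adjoints are those of $L^2(dx)$. Suprema and infima are essential. We abbreviate $\Pi=\Pi^{p,p}$.

A plan $F(x,y)\kappa(x,y)$ lifts to a pair $(X,Z)\in\mathbb T\times\mathbb R^d$ with density $F(x,x+z)g_\gamma(z)$, where $Y=X+Z$. Lifting preserves relative entropies. For a plan $\alpha(x)\kappa(x,y)\beta(y)$, differentiating the Gaussian gives
$$\gamma\nabla\log K\beta(x)=\mathbb E[Z\mid X=x],\qquad \gamma\nabla\log K\alpha(y)=-\mathbb E[Z\mid Y=y].\tag{8}$$
Since $e^{-C/\gamma}\le\kappa\le e^{C/\gamma}$, we also have
$$\sup Kf\le e^{C/\gamma}\inf Kf\qquad(f\ge0).\tag{9}$$

We use two inequalities of Bolley and Villani (2005, Theorem 2.1). For probability measures $\nu',\nu$ with $H=\mathrm{KL}(\nu'\Vert\nu)$ and measurable $\psi\ge0$,
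$$\int\psi\,d|\nu'-\nu|\le\Big(\tfrac32+\log\int e^{2\psi}d\nu\Big)\big(\sqrt H+H/2\big),\tag{10}$$
$$\int\psi\,d|\nu'-\nu|\le\Big(1+\log\int e^{\psi^2}d\nu\Big)^{1/2}\sqrt{2H}.\tag{11}$$

**Lemma A.1 (Self-plan estimates).** *Let $p$ be interior.*

1. $\mathbb E_\Pi e^{|Z|^2/(4\gamma)}\le2^{d/2}$, *and* $W_1(q,p)^2\le2d\,D_\gamma^{\rm TC}(q\Vert p)$ *for every $q$.*
2. $e^{-C/\gamma}\le b\le C\sqrt{\sup p}$, *with $C=C(d)$. If $c\le p\le C$, then $a$ and $b$ are bounded above and away from zero, uniformly in $\gamma$.*
3. *If $c\le a,\bar a\le C$, then* $\|a-\bar a\|\le C\|aKa-\bar aK\bar a\|$.

*Proof.* (1) The form $\langle\cdot,K\cdot\rangle$ is positive semidefinite and translation invariant, and $\langle a,Ka\rangle=1$. Cauchy–Schwarz gives
$$\mathbb E_\Pi e^{v\cdot Z}=e^{\gamma|v|^2/2}\langle a,K[a(\cdot+\gamma v)]\rangle\le e^{\gamma|v|^2/2},$$
as for lattice Gaussians (Banaszczyk, 1993). Averaging over $v\sim\mathcal N(0,I/(2\gamma))$ proves the first claim.

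Let $\varphi$ be $1$-Lipschitz. Symmetry of $\Pi$ and convexity of $u\mapsto\cosh\sqrt u$ give
$$\mathbb E_\Pi e^{s(\varphi(Y)-\varphi(X))}\le\mathbb E_\Pi\cosh(s|Z|)\le\frac1d\sum_i\mathbb E_\Pi\cosh(s\sqrt d\,Z_i)\le e^{\gamma ds^2/2}.$$
The entropy inequality yields $s\int\varphi(q-p)\le D_\gamma^{\rm TC}(q\Vert p)/\gamma+\gamma ds^2/2$. Optimize over $s$.

(2) Since $1=\int ab\le\sup b\int a=\sup b\int b$, we have $\sup b\ge1$, and (9) gives the lower bound. For a cube $B\subset\mathbb R^d$ of side $\sqrt\gamma$,
$$\gamma^{d/2}\sup p\ge\int_BaKa\ge c\gamma^{-d/2}\Big(\int_Ba\Big)^2.$$
Summing against the Gaussian over a tiling by such cubes gives the upper bound. For the last claim, use $a=p/b\ge c$, then $b=Ka\ge c$, then $a=p/b\le C$.

(3) Put $r=\bar aK\bar a$. Then
$$0\le\langle a-\bar a,K(a-\bar a)\rangle=\int\frac{(a-\bar a)(aKa-r)}a-\int\frac{r(a-\bar a)^2}{a\bar a},$$
and Cauchy–Schwarz applies. ∎

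**Lemma A.2 (Coercivity).** *Let $\pi=\alpha\kappa\beta$ and $\pi'=\alpha'\kappa\beta'$ have $Y$-marginals $q,q'$. Suppose that for every $y$ in a set $A$ we have $c\le q(y),q'(y)\le C$ and $\mathbb E_{\pi'}[e^{c|Z-z_y|^2/\gamma}\mid Y=y]\le C$ for some $z_y$. Then*
$$\int_A\Big|\log\frac q{q'}\Big|^2+\gamma\int_A\Big|\nabla\log\frac{K\alpha}{K\alpha'}\Big|^2\le C\,\mathrm{KL}(\pi\Vert\pi').$$
*The same holds with the roles of $X$ and $Y$ exchanged.*

*Proof.* Let $H_y$ be the relative entropy between the conditional laws given $Y=y$. The chain rule reads
$$\mathrm{KL}(\pi\Vert\pi')=\int\Big(q\log\frac q{q'}-q+q'\Big)+\int q(y)H_y\,dy.$$
Both integrands are nonnegative. On $A$, the first dominates $c|\log(q/q')|^2$. By (11), the conditional means of $Z$ differ by at most $C\sqrt{\gamma H_y}$ on $A$. Now use (8). ∎

## Appendix B. Proofs for the iterated step

### B.1 Proof of Proposition 2.1

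Problem (1) minimizes $\theta^{-1}\mathrm{KL}(\pi\Vert\Pi)+\mathcal F(\pi_Y)$ subject to $\pi_X=p$. The objective is weakly lower semicontinuous in $L^1$, $\mathcal F$ is bounded below, and entropy sublevel sets are weakly compact. Hence a minimizer exists.

Let $\pi$ be any minimizer, with marginal $q$, and put $\mathcal V=V+\Psi*q$. Variations along segments show that $\pi$ also minimizes the strictly convex functional
$$\theta^{-1}\mathrm{KL}(\pi\Vert\Pi)+\int U(\pi_Y)+\int\mathcal V\pi_Y.\tag{12}$$

We construct the minimizer of (12) directly. Let $\zeta=U'(p)+\mathcal V$ and $I=[\inf\zeta,\sup\zeta]$, and define
$$R_y(s)=s+\theta^{-1}\log\frac{(U')^{-1}(s-\mathcal V(y))}{p(y)}.$$
This function fixes $\zeta(y)$, and its derivative exceeds $1$, uniformly on $I$. Thus $R_y^{-1}$ is a uniform strict contraction of $I$ into itself. The map $\xi\mapsto\hat\xi$ preserves order and commutes with adding constants, so it is nonexpansive in $L^\infty$ and preserves $I$-valued functions.

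Consequently $\xi(y)=R_y^{-1}(\hat\xi(y))$ has an $I$-valued solution. The plan $\pi^\circ=e^{\theta(\tilde\xi(x)-\xi(y))}\Pi$ has marginals $p$ and
$$q^\circ=pe^{\theta(\hat\xi-\xi)}=(U')^{-1}(\xi-\mathcal V).$$
For a competitor $\pi'$ with marginal $q'$, the value of (12) is
$$\theta^{-1}\mathrm{KL}(\pi'\Vert\pi^\circ)+\int\tilde\xi p+\int\big[U(q')-U'(q^\circ)q'\big].$$
This is smallest at $\pi'=\pi^\circ$. Therefore $\pi=\pi^\circ$, $q$ is interior, and (2) holds.

Comparing $p_{k+1}$ with $p_k$ in (1) gives $D_k\le\tau(\mathcal F(p_k)-\mathcal F(p_{k+1}))$. Lemma A.1(1) and Cauchy–Schwarz then give (3). Finally, $\xi[q]$ takes values in $I$, and $\zeta=\xi[p]+\Psi*(q-p)$ with $\|\Psi*(q-p)\|_\infty\le\|\nabla\Psi\|_\infty\sqrt{2dD_k}$. This proves (4) and the last assertion. ∎

### B.2 The discrete continuity equation

Define the flux of a step by
$$j(x)=\frac{p(x)}\tau\big(\mathbb E_\pi[Z\mid X=x]-\mathbb E_\Pi[Z\mid X=x]\big)=-p\nabla\tilde\xi,\tag{13}$$
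where the second equality is (8). For smooth $\varphi$,
$$\int\varphi(q-p)=(\mathbb E_\pi-\mathbb E_\Pi)[\varphi(X+Z)-\varphi(X)].$$
Taylor's formula, (10) and Lemma A.1(1) give
$$\Big|\int\varphi(q-p)-\tau\int\nabla\varphi\cdot j\Big|\le C_\varphi\int|Z|^2\,d|\pi-\Pi|\le C_\varphi\big(\sqrt{\gamma D_k}+D_k\big).\tag{14}$$
By (3), these errors sum to $O(\sqrt\gamma+\tau)$ over a bounded time interval.

From now on, $q^n,\xi^n,j^n$ and similar symbols denote the quantities of step $k$ on $[k\tau_n,(k+1)\tau_n)$. Summation by parts shows the following: if $p^n\to p$ and $j^n\rightharpoonup j$ weakly in $L^1$ on a time interval, then $\partial_tp+\operatorname{div}j=0$ there.

## Appendix C. Proofs for recovery of the flow

### C.1 The limit in a region of positivity

**Lemma C.1.** *Let $A$ be $\mathbb T$ or a connected Lipschitz domain. Suppose that for $k\tau_n\le T+\tau_n$,*
$$c\le p_k\le C\ \text{ on }A,\qquad p_k\le e^{-1/\gamma_n^2}\ \text{ off }A.$$
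*Then every subsequential limit $p$ is a no-flux solution in $A$ on $[0,T]$, and the convergence holds in $L^2((0,T)\times\mathbb T)$.*

*Proof.* **Gradient bounds.** Since $b\le C$, we have $a\ge c$ on $A$. The cone condition gives $K\mathbf 1_A\ge c$ on $A$, so $b\ge c$ and $a\le C$ there. Off $A$, we have $a\le e^{C/\gamma-1/\gamma^2}\le C$. Under $\Pi$, the conditional density of $Z$ given either endpoint in $A$ is therefore at most $Cg_\gamma$.

Apply Lemma A.2 in both variables with $\pi'=\Pi$, $\alpha=ae^{\theta\tilde\xi}$ and $\beta=ae^{-\theta\xi}$. It gives
$$\int_A\Big(|\nabla\hat\xi|^2+|\nabla\tilde\xi|^2+\gamma^{-1}|\xi-\hat\xi|^2\Big)\le CD_k/\tau^2.\tag{15}$$
By (3), the time integral of the right side is bounded.

**Strong convergence.** On $A$ we have $|\xi^n|\le L$ for a constant $L$. Truncate $\hat\xi^n$ at $\pm L$, subtract $V+\Psi*q^n$, and apply $(U')^{-1}$. By (15), the resulting function $\hat q^n$ is bounded in $L^2(0,T;H^1(A))$, and $\hat q^n-q^n\to0$ in $L^2((0,T)\times A)$.

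Let $\|\cdot\|_*$ be the norm dual to $C_c^1(A)$. By Rellich's theorem and Ehrling's lemma, for every $\delta>0$,
$$\|f\|_{L^2(A)}\le\delta\|f\|_{H^1(A)}+C_\delta\|f\|_*.$$
Apply this to $\hat q^n-\hat q^m$ and use convergence in $W_1$. It follows that $q^n\to p$ in $L^2$, and so does its time shift $p^n$. Hence $\xi^n\to\xi[p]$ in $L^2((0,T)\times A)$.

**The flux in $A$.** Put $h=\log(d\pi/d\Pi)$ and $H=D_k/\gamma$. Since $e^hh_-\le(1-e^h)_+$, Pinsker's inequality gives $\mathbb E_\pi|h|\le H+\sqrt{2H}$. Therefore
$$\int_0^T\mathbb E_{\pi^n}|\tilde\xi^n(X)-\xi^n(Y)|\,dt\le\sum_{k\tau\le T}\big(D_k+\sqrt{2\gamma D_k}\big)\to0.$$

Under $dt\,\pi^n$, we have $Z\to0$ in measure by Lemma A.1(1) and the second bound in (14). Both endpoints have bounded densities and lie in $A$ outside an event of vanishing measure. Approximating $\mathbf 1_A\xi[p]$ in $L^1$ by continuous functions gives $\xi^n(Y)-\xi[p](X)\to0$ in measure. Since $p^n\ge c$ on $A$, we conclude that $\tilde\xi^n\to\xi[p]$ in measure on $(0,T)\times A$.

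By (15), the truncations of $\tilde\xi^n$ at $\pm(L+1)$ converge weakly to $\xi[p]$ in $L^2(0,T;H^1(A))$. The rest of $\nabla\tilde\xi^n$ is bounded in $L^2$ and supported on sets of vanishing measure. Thus $\nabla\tilde\xi^n\rightharpoonup\nabla\xi[p]$, and $j^n\rightharpoonup-p\nabla\xi[p]$ on $A$.

**The flux off $A$.** For every $x$, the conditional density of $Z$ under $\Pi$ is at most $e^{C/\gamma}g_\gamma$. Inequality (11) with $\psi=|Z|/(2\sqrt\gamma)$, followed by Cauchy–Schwarz, gives
$$\tau\int_{A^c}|j|\le Ce^{-1/(2\gamma^2)}\sqrt{D_k/\gamma}.$$
The sum over $k\tau\le T$ tends to zero. Appendix B.2 completes the proof. ∎

For uniqueness, write $p\nabla U'(p)=\nabla P(p)$ with $P'(s)=sU''(s)$. This derivative is bounded away from zero on the range of any two no-flux solutions. Test the equation for their difference $\delta$ with $(-\Delta)^{-1}\delta$, using the Neumann Laplacian of $A$. This gives
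$$\tfrac12\tfrac{d}{dt}\|\delta\|_{H^{-1}}^2+c\|\delta\|^2\le C\|\delta\|\,\|\delta\|_{H^{-1}},$$
and Gronwall's lemma applies. Theorem 3.1(a) now follows from (4) and Lemma C.1 with $A=\mathbb T$.

### C.2 Proof of Theorem 3.1(b)

By (4), the iterates are uniformly interior. We may therefore assume $\tau\le\tau_0$ for a small constant $\tau_0$. Write $\bar p_k=\bar p(k\tau)$ and $\delta_k=p_k-\bar p_k$. Fix a step from $p=p_k$ to $q=p_{k+1}$, and put
$$\eta=\xi[\bar p_{k+1}],\qquad e=\xi[q]-\eta,\qquad \bar a=\sqrt{\bar p_k}.$$

**Step 1: a comparison plan.** Let $\pi'$ be the plan in (2) with $\eta$ in place of $\xi$, and let $q'$ be its $Y$-marginal. Choose $\tau_0$ so that $\tau_0\|\nabla^2\eta\|_\infty\le1/2$. Then $\Phi=\mathrm{id}+\tau\nabla\eta$ is a diffeomorphism. Define $f^\Phi=(f\circ\Phi)\det\nabla\Phi$ and
$$g'(x,y)=g_\gamma(y-x)\exp\big(-\theta[\eta(y)-\eta(x)-\nabla\eta(x)\cdot(y-x)]\big).$$
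The exponent is bounded in absolute value by both $C\tau|y-x|^2/\gamma$ and $|y-x|^2/(4\gamma)$. With all Gaussians evaluated at $y-x$, this gives
$$cg_{\gamma/2}\le g'\le Cg_{2\gamma},\qquad |g'-g_\gamma|\le C\tau g_{4\gamma}.\tag{16}$$

For periodic $u$ with $c\le u\le C$, set
$$n_u(x)=\int g'(x,y)u(y)\,dy,\qquad S_u'f(x)=\frac{\int g'(x,y)u(y)f(y)\,dy}{n_u(x)},\qquad S_uf=\frac{K(uf)}{Ku},$$
$$Q(u)=(S_u')^*(uKu)^\Phi-uKu.$$
As a function of $y$, $g_\gamma(y-\Phi(x))e^{-\theta\eta(y)}$ is proportional to $g'(x,y)$. Under $\pi'$, the variable $X'=\Phi^{-1}(X)$ therefore has density $p^\Phi$, and $Y$ is drawn from $S_a'(X',\cdot)$. Hence
$$q'-p=Q(a).$$

**Step 2: dissipation.** By (16), $q'$ is uniformly interior, and the conditional density of $Y-X'$ given either $X$ or $Y$ is at most $Cg_{2\gamma}$. Moreover $|Z+\tau\nabla\eta(Y)|\le\frac32|Y-X'|$. Thus Lemma A.2 applies to $\pi,\pi'$ on $\mathbb T$.

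Put $R^2=\mathrm{KL}(\pi\Vert\pi')/(\theta\tau)$ and define the seminorm
$$[f]^2=\gamma^{-1}\iint g_\gamma(z)|f(x+z)-f(x)|^2\,dz\,dx.$$
It satisfies $[f]\le\|\nabla f\|$ and $[f]\le2\gamma^{-1/2}\|f\|$. In the notation of Lemma A.2, $\theta e=\log(K\alpha/K\alpha')-\log(q/q')$, which gives the first bound in
$$[e]\le CR,\qquad \langle e,q-q'\rangle\le-\tau R^2,\qquad W_1(q,q')\le C\tau R.\tag{17}$$
The second holds because the plans share their $X$-marginal, so that
$$-\theta\langle e,q-q'\rangle=\mathrm{KL}(\pi\Vert\pi')+\mathrm{KL}(\pi'\Vert\pi).$$
The third follows from (11) conditionally on $X$, since $\gamma\,\mathrm{KL}(\pi\Vert\pi')=\tau^2R^2$.

**Step 3: stability in the anchor.** Let $r=\bar aK\bar a$ and $v=p-r$. Smoothness gives $r=\bar p_k+O(\gamma)$ and $r^\Phi-r=O(\tau)$ uniformly. Since $S_u^*(uKu)=uKu$,
$$\begin{aligned}Q(a)-Q(\bar a)={}&(S_a'-S_a)^*v^\Phi+\big[(S_a'-S_a)-(S_{\bar a}'-S_{\bar a})\big]^*r^\Phi\\&+(S_a-S_{\bar a})^*(r^\Phi-r)+S_a^*(v^\Phi-v).\end{aligned}$$

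The kernel of $S_u'-S_u$ is
$$u(y)\Big[\frac{g'-g_\gamma}{n_u(x)}-\frac{g_\gamma\,(n_u-Ku)(x)}{n_u(x)\,Ku(x)}\Big].$$
Let $\omega=|a-\bar a|+g_{4\gamma}*|a-\bar a|$. By (16), the factors $u$, $1/n_u$, $1/Ku$ and $(n_u-Ku)/\tau$ are bounded, and each changes by at most $C\omega$ when $a$ is replaced by $\bar a$. The kernel is therefore bounded by $C\tau g_{4\gamma}$, and its change is bounded by $C\tau g_{4\gamma}\cdot(\omega(x)+\omega(y))$. Likewise, the kernel of $S_a-S_{\bar a}$ is bounded by $Cg_\gamma\cdot(\omega(x)+\omega(y))$.

Lemma A.1(3) gives $\|\omega\|\le C\|v\|$. Hence each of the first three terms has norm at most $C\tau\|v\|$.

For the fourth term, $\nabla S_af(x)=\gamma^{-1}\operatorname{Cov}_\Pi(f(Y),Z\mid X=x)$, so $\|\nabla S_af\|\le C[f]$. Consequently
$$|\langle f,S_a^*(v^\Phi-v)\rangle|=|\langle(S_af)\circ\Phi^{-1}-S_af,\,v\rangle|\le C\tau[f]\,\|v\|.$$
Altogether,
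$$|\langle f,Q(a)-Q(\bar a)\rangle|\le C\tau\big([f]+\|f\|\big)\big(\|\delta_k\|+\gamma\big).\tag{18}$$

**Step 4: consistency.** Hold $\bar a$ and $\eta$ fixed. In each integral defining $Q(\bar a)$, substitute $y-x=\sigma w$ with $\sigma=\sqrt\gamma$. The kernel $g'$ becomes
$$g_1(w)\exp\Big(-\tau\int_0^1(1-s)\,\nabla^2\eta(x+s\sigma w)[w,w]\,ds\Big).$$
Gaussian domination shows that $Q(\bar a)$ is smooth in $(\tau,\sigma)\in[0,\tau_0]\times[-1,1]$, with derivative bounds uniform in space and in $k$. It is even in $\sigma$, by the substitution $w\mapsto-w$. It vanishes at $\tau=0$ and equals $\bar p_k^\Phi-\bar p_k$ at $\sigma=0$.

Thus $Q(\bar a)/\tau$ is smooth, is even in $\sigma$, and equals $\operatorname{div}(\bar p_k\nabla\eta)$ at the origin. Together with (5), this gives
$$\|Q(\bar a)-(\bar p_{k+1}-\bar p_k)\|_\infty\le C\tau(\tau+\gamma).\tag{19}$$

**Step 5: relative energy.** Let $B(s,\delta)=U(s+\delta)-U(s)-U'(s)\delta$ and $\mathcal H_k=\int B(\bar p_k,\delta_k)$. Then $\mathcal H_k\asymp\|\delta_k\|^2$. Put
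$$f=U'(q)-U'(\bar p_{k+1})=e-\Psi*\delta_{k+1}.$$
The function $B$ is convex in $\delta$, and $|\partial_sB|\le C\delta^2$ on the relevant compact range. Hence
$$\mathcal H_{k+1}-\mathcal H_k\le\langle f,\delta_{k+1}-\delta_k\rangle+C\tau\|\delta_k\|^2.$$

Now decompose
$$\delta_{k+1}-\delta_k=(q-q')+\big(Q(a)-Q(\bar a)\big)+\big(Q(\bar a)-\bar p_{k+1}+\bar p_k\big).$$
Both $\|f\|$ and $\|\nabla\Psi*\delta_{k+1}\|_\infty$ are at most $C\|\delta_{k+1}\|$. By (17)–(19),
$$\langle f,\delta_{k+1}-\delta_k\rangle\le-\tau R^2+C\tau\big(R+\|\delta_{k+1}\|\big)\big(\|\delta_k\|+\|\delta_{k+1}\|+\tau+\gamma\big).$$
Young's inequality absorbs $R$ and leaves
$$\mathcal H_{k+1}-\mathcal H_k\le C\tau\big(\mathcal H_k+\mathcal H_{k+1}+(\tau+\gamma)^2\big).$$
Since $\mathcal H_0=0$, the discrete Gronwall lemma proves the claim. ∎

## Appendix D. Proofs for the waiting time

Write $G(p)=\mathrm{KL}(\mu\Vert p)=-\int\xi[p]\,d\mu$. With $\xi=\xi[q]$, equation (2) becomes
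$$(1+\theta)\xi=\xi[p]+\theta\hat\xi.\tag{20}$$
Let $a_\mu,b_\mu$ be the self-plan factors of $\mu$, and put $\mathsf a=a/a_\mu$ and $\mathsf b=b/b_\mu$. Then $\mathsf a\mathsf b=p/\mu$. The law $\mu(dx)S(x,dy)$ has density $\mathsf a(y)/\mathsf b(x)$ with respect to $\Pi^{\mu,\mu}$. Therefore
$$N(p)=\int\log(\mathsf b/\mathsf a)\,d\mu=G(p)+2\int\log\mathsf b\,d\mu.\tag{21}$$

### D.1 Proof of Theorem 4.2

We first show that
$$\int\frac{\mathsf a}{\mathsf b}\,d\mu\le1,\qquad \int\frac pq\,d\mu\le1.\tag{22}$$

Let $\mathbb E_0$ denote expectation under $\Pi^{\mu,\mu}$. This plan is a positive semidefinite kernel with both marginals $\mu$, so $\mathbb E_0[f(X)f(Y)]\ge(\int f\,d\mu)^2$. Also $\mathbb E_0[\mathsf a(Y)\mid X]=\mathsf b(X)$. Symmetry and the arithmetic–geometric mean inequality give
$$\Big(\int\frac{\mathsf a}{\mathsf b}\,d\mu\Big)^2\le\mathbb E_0\frac{\mathsf a(X)\mathsf a(Y)}{\mathsf b(X)\mathsf b(Y)}\le\mathbb E_0\frac{\mathsf a(X)\mathsf a(Y)}{\mathsf b(X)^2}=\int\frac{\mathsf a}{\mathsf b}\,d\mu.$$
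This is the first bound.

Given $X$, the plan $\pi$ tilts $\Pi$ by an increasing function of $e^{-\xi(Y)}$. Chebyshev's association inequality gives the second bound:
$$\int\frac pq\,d\mu=\mathbb E_\Pi e^{-\xi(Y)}\le\mathbb E_\pi e^{-\xi(Y)}=1.$$

Let $F=Se^{-\xi}$. Since $\theta\le1$, Jensen's inequality gives $\hat\xi\ge S\tilde\xi\ge-S\log F$. Writing $\mathbb E_1$ for expectation under $\mu(dx)S(x,dy)$, we obtain
$$\begin{aligned}\int(2\log\mathsf b-\hat\xi)\,d\mu&\le\mathbb E_1\log\frac{\mathsf b(X)}{\mathsf b(Y)}+\mathbb E_1\log\big(\mathsf b(X)\mathsf b(Y)F(Y)\big)\\&\le\log\int\frac{\mathsf a}{\mathsf b}\,d\mu+\log\int Fp.\end{aligned}$$
Because $S$ preserves $p$, we have $\int Fp=\int(p/q)\,d\mu$. Both logarithms are thus nonpositive by (22).

By (21), $\int\hat\xi\,d\mu\ge N(p)-G(p)$. Integrating (20) against $\mu$ gives $(1+\theta)(G(p)-G(q))\ge\theta N(p)$, which is (7). ∎

### D.2 The reverse entropy is bounded after $t_*$

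Assume the hypotheses of Theorem 4.1. Proposition 2.1 gives $p_k\le M\mu$, and $E_0\le\log M$. Write $G_k=G(p_k)$ and $P_k=(G_k-G_{k+1})/\theta$. By (7), $0\le N(p_k)\le2P_k$.

**Increments of the log-density.** Let $\chi(s)=e^s-1-s$. By (21) and (22),
$$\mathbb E_0\,\chi\Big(\log\frac{\mathsf a(Y)}{\mathsf b(X)}\Big)=N(p_k),\qquad \int\chi\Big(\log\frac{\mathsf a}{\mathsf b}\Big)d\mu\le N(p_k),\qquad \int\chi\Big(\log\frac pq\Big)d\mu\le\theta P_k.\tag{23}$$
Let $\phi(s)=\min(s^2,|s|)$. Then $\phi\le C\chi$, and $\sqrt\phi$ is subadditive. Lemma A.1(2) gives $\Pi^{\mu,\mu}\ge c\kappa$. Moreover,
$$\xi[p](y)-\xi[p](x)=2\log\frac{\mathsf a(y)}{\mathsf b(x)}-\log\frac{\mathsf a}{\mathsf b}(x)-\log\frac{\mathsf a}{\mathsf b}(y).$$
It follows that, for both $f=\xi[p_k]$ and $f=\xi[p_{k+1}]$,
$$\iint g_\gamma(z)\,\phi\big(f(x+z)-f(x)\big)\,dz\,dx\le CP_k.\tag{24}$$

The function $\ell(v)=\|f(\cdot+v)-f\|_{L^1}$ is subadditive, and (24) gives $\int\ell g_\gamma\le C(\sqrt{P_k}+P_k)$. For $|v|\le\sqrt\gamma$, average the inequality $\ell(v)\le\ell(z)+\ell(v-z)$ over $|z|\le\sqrt\gamma$. Cutting a general $v$ into pieces of that length yields
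$$\ell(v)\le C\big(1+|v|/\sqrt\gamma\big)\big(\sqrt{P_k}+P_k\big).\tag{25}$$

**Decay to order $1/\gamma$.** Lemma A.1(2) and (21) give $N(p_k)\ge G_k-C/\gamma$. Then (7) implies
$$G_k\le(1+\theta)^{-k}G_0+C/\gamma.$$
If $t_*<\infty$, there are therefore indices $k_n$ with $k_n\tau_n\to t_*$ such that $G_k\le C/\gamma$ for all $k\ge k_n$.

**Decay to order one.** Since $p_k\le M\mu$, the set $\{\xi[p_k]\ge-\log2\}$ has $\mu$-measure at least $1/(2M)$. The $\mu$-mean of $\xi[p_k]$ is $-G_k$. If $G_k\ge2$, it follows from (25) that
$$cG_k\le\int|\xi[p_k]+G_k|\,d\mu\le C\gamma^{-1/2}\big(\sqrt{P_k}+P_k\big).$$
For $k\ge k_n$ with $G_k\ge2$, we obtain
$$G_k-G_{k+1}\ge c\tau\min\big(G_k^2,\,G_k/\sqrt\gamma\big)\ge c\tau G_k^{3/2}.$$
Thus $G_k^{-1/2}$ increases by at least $c\tau$ per step until $G_k<2$. Since $G_k$ is nonincreasing,
$$G_k\le2+\frac{C}{((k-k_n)\tau)^2}\qquad(k>k_n).$$

Fix a compact interval $I\subset(t_*,\infty)$. For large $n$, over the steps meeting $I$,
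$$G_k\le C,\qquad \sum_k\tau P_k=\gamma\sum_k(G_k-G_{k+1})\le C\gamma.\tag{26}$$

### D.3 Proof of Theorem 4.1(a)

Let $p$ be a subsequential limit. We identify the flux on $I$. The compactness argument is of the type introduced by Bourgain, Brezis and Mironescu (2001), and the logarithmic mean is used as in Maas (2011).

**Strong convergence.** By (25) and (26),
$$\int_I\|\xi^n(t,\cdot+v)-\xi^n(t)\|_{L^1}\,dt\le C(|v|+\sqrt\gamma).$$
Since $q^n=\mu e^{\xi^n}$ and $\xi^n\le\log M$, the same estimate holds for $q^n$, and likewise for $p^n$. Their spatial mollifications converge uniformly. Hence $p^n,q^n\to p$ in $L^1(I\times\mathbb T)$.

By (26), $\|\xi^n(t)\|_{L^1}\le C$ on $I$. Each fixed mollification of $\xi^n$ is therefore uniformly bounded, and the translation estimate makes $(\xi^n)$ uniformly integrable. Fatou's lemma gives $p>0$ almost everywhere. Consequently $\xi^n\to\xi[p]$ in $L^1$.

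**Difference quotients.** Let $\nu$ be the finite measure $g_1(w)g_1(w')\,dt\,dx\,dw\,dw'$ on $I\times\mathbb T\times\mathbb R^{2d}$. Put
$$y=x+\sqrt\gamma\,w,\qquad y'=x+\sqrt\gamma\,w',\qquad \Lambda^n=\frac{\xi^n(y)-\xi^n(y')}{\sqrt\gamma}.$$
By (24) and (26),
$$\int\min\big(|\Lambda^n|^2,\ \gamma^{-1/2}|\Lambda^n|\big)\,d\nu\le C.$$
So $\Lambda^n$ is the sum of a sequence bounded in $L^2(\nu)$ and a sequence tending to zero in $L^1(\nu)$. Moving the difference quotient onto a smooth test function identifies its limit. We obtain $\nabla\xi[p]\in L^2$ and
$$\Lambda^n\rightharpoonup(w-w')\cdot\nabla\xi[p]\quad\text{weakly in }L^1(\nu).\tag{27}$$

**A formula for the flux.** Let $h=\theta(\tilde\xi(x)-\xi(y))$, and define $h'$ in the same way with $y'$. Set
$$\Omega_0^n=p^n(x)\frac{a(y)a(y')}{b(x)^2},\qquad \Omega^n=\Omega_0^n\,\frac{e^h-e^{h'}}{h-h'},$$
where the quotient is $e^h$ if $h=h'$. At each time, $\Omega_0^n$ is the probability density of $X\sim p^n$ together with two conditionally independent rescaled increments of $\Pi$.

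By (13), $j=\tau^{-1}p\operatorname{Cov}_\Pi(e^h,Z\mid X)$. Writing this covariance with two independent copies gives
$$j^n=-\frac12\iint\Omega^n\Lambda^n\,(w-w')\,g_1(w)g_1(w')\,dw\,dw'.\tag{28}$$
The same calculation for $\operatorname{Cov}_\Pi(e^h,h\mid X)$ shows that, for one step,
$$\frac\tau2\iiint\Omega^n|\Lambda^n|^2\,g_1g_1=\frac1\theta\int h\,d(\pi-\Pi)=\int\xi\,(p_k-p_{k+1})\le\mathcal F(p_k)-\mathcal F(p_{k+1}).$$
The last inequality is convexity of $\mathcal F$. Hence
$$\int\Omega^n|\Lambda^n|^2\,d\nu\le2E_0.\tag{29}$$

**Convergence of the weights.** By (23) and (26), $\mathsf a(y)/\mathsf b(x)\to1$ in $\nu$-measure. Lemma A.1(3) with $\bar a=\sqrt\mu$ gives $a_\mu\to\sqrt\mu$ in $L^2$, so also $a_\mu(y)/b_\mu(x)\to1$ in measure. Therefore $\Omega_0^n\to p$ in measure, and in $L^1(\nu)$ by Scheffé's lemma.

Let $\psi=1+|w|^2+|w'|^2$. Lemma A.1(1) and Cauchy–Schwarz bound the expectation of $e^{\psi/8}$ under $\Omega_0^n$, uniformly in time. Thus $\int\psi|\Omega_0^n-p|\,d\nu\to0$.

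At each time, tilting $\Omega_0^n$ by $e^h$ or by $e^{h'}$ has relative entropy $D_k/\gamma$. The time integral of this quantity is at most $\tau^2E_0/\gamma\le\tau E_0$. Since
$$|\Omega^n-\Omega_0^n|\le\Omega_0^n\big(|e^h-1|+|e^{h'}-1|\big),$$
inequality (10) yields $\int\psi|\Omega^n-p|\,d\nu\to0$. In particular,
$$\sqrt{\Omega^n}\,(w-w')\to\sqrt p\,(w-w')\quad\text{in }L^2(\nu).$$

**Conclusion.** By (29), $\sqrt{\Omega^n}\Lambda^n$ is bounded in $L^2(\nu)$. Egorov's theorem and (27) identify its weak limit as $\sqrt p\,(w-w')\cdot\nabla\xi[p]$. The covariance of $w-w'$ is twice the identity, so (28) gives
$$j^n\rightharpoonup-p\nabla\xi[p]=-\nabla p-p\nabla V\quad\text{weakly in }L^1.$$
By Appendix B.2, $p$ solves (6) after $t_*$. A weakly continuous distributional solution of (6) is determined by its initial value, by duality with the smooth backward equation. This proves the assertion for $t_*=0$. ∎

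### D.4 Proof of Theorem 4.1(b) and (c)

For the data in (b),
$$\mu(\{p_0=0\})\log(1/\varepsilon_n)-\log M\le G(p_0^n)\le\log(1/\varepsilon_n).$$
Also $\gamma\le\tau/\log(1+\theta)\le\gamma/\log2$. These bounds give the formula for $t_*$.

Let $u_k=\log M-\xi[p_k]\ge0$. Since $\hat\xi\le\log M$, equation (20) gives $u_{k+1}\ge u_k/(1+\theta)$ pointwise. Fix $T<t_*$. On $\{p_0=0\}$, for large $n$ and $k\tau\le T+\tau$,
$$u_k\ge(1+\theta)^{-k}\log(1/\varepsilon_n)\ge e^{c/\gamma},\qquad\text{so}\qquad p_k\le e^{-1/\gamma^2}.\tag{30}$$
Every limit is bounded and weakly continuous in time, so it vanishes on $\{p_0=0\}$ for $t\le t_*$.

The solution of (6) is strictly positive at positive times. It is therefore not a limit when $t_*>0$, and by (a) it is the limit when $t_*=0$. This proves (b).

For (c), it remains to bound the iterates from below on $A$ up to time $T$. By (2) and Jensen's inequality,
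$$\int pe^{\theta\hat\xi}=\int(q/\mu)^{1+\theta}d\mu\ge1.$$
Since $e^{\theta\hat\xi}=K(ae^{\theta\tilde\xi})/Ka$, inequality (9) gives $e^{\theta\hat\xi}\ge e^{-C/\gamma}$. By (20), $p\le e^{C/\gamma}e^{(1+\theta)\xi}$.

Put $s=\theta+1/2$. Lemma A.1(2) gives $S(x,dy)\le e^{C/\gamma}p(y)\,dy$. Together with (30), for large $n$,
$$S(\mathbf 1_{A^c}e^{-s\xi})\le e^{C/\gamma}\sup_{A^c}e^{\xi/2}\le\gamma^2.$$
Let $m_k=\inf_A\xi[p_k]\le\log M$. Then $Se^{-s\xi}\le e^{-sm_{k+1}}(1+C\gamma^2)$. Since $s\ge\theta$,
$$\tilde\xi\ge-s^{-1}\log Se^{-s\xi}\ge m_{k+1}-C\gamma^2$$
everywhere, and $\hat\xi$ has the same lower bound.

Taking the infimum over $A$ in (20) gives $m_{k+1}\ge m_k-C\tau\gamma$. Thus $p_k\ge c$ on $A$, and Lemma C.1 applies for every $T<t_*$.

Every subsequential limit is therefore the no-flux solution in $A$ before $t_*$. If $t_*$ is finite, the limit is continuous at $t_*$ by (3), and it solves (6) afterwards by (a). These conditions determine the curve uniquely, so the whole sequence converges. ∎
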